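\documentclass[11pt]{article}

\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate, 1]{label=\textnormal{(\roman*)}, leftmargin=*}
\usepackage{algpseudocode, algorithm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\T}{\mathsf{T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
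\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cA}{\mathcal{A}}

\title{Lower bounds for subspace constrained Kaczmarz methods\\with fixed or adaptive constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The subspace constrained randomized Kaczmarz (SCRK) method of Lok and Rebrova gains speed by keeping one block of equations satisfied. We ask how much more can be gained by choosing the block and the next row optimally at every step. For matrices whose squared singular values are at most $\lambda_1 \geq \dots \geq \lambda_n > 0$, with equality for the last, the answer is governed by
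\[
    K_k = \frac{1}{\lambda_n} \min \Big\{ \sum_i \lambda_i w_i^2 : \bw \in [0,1]^n, \ \sum_i (1 - w_i) \leq k \Big\} .
\]
Whenever $k \leq n - 2$ and $K_k \geq 8n$, we construct a system on which every sequence of SCRK updates with blocks of at most $k$ rows needs $\Omega(K_k \log(1/\varepsilon))$ steps to reach relative squared error $\varepsilon \leq 1/4$. If also $2k < n$, one fixed block of $2k$ rows attains this count on every matrix in the class. For the larger family of steps along projected rows, where the iterate need not satisfy the block, the worst-case number of steps that halves the error is $\Theta(n + K_k)$ for all $k \leq n - 2$. Relative to $K_k$, fixing a block of $m_0 \geq k$ rows costs at most a factor of order $(m_0 + 1)/(m_0 + 1 - k)$, and some systems force this loss.
\end{abstract}

\section{Introduction} \label{sec:intro}

Row-action methods solve a large linear system $\bA \bx = \bb$ while working with only a few equations at a time. Their steps are cheap, but an ill-conditioned system requires many of them. It is therefore useful to know how many steps can be saved by holding some additional equations in memory.

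The basic example is the \emph{randomized Kaczmarz (RK) algorithm}, which projects the iterate onto one randomly chosen equation. Strohmer and Vershynin~\cite{SV09} proved that it reduces the mean squared error by a factor $\varepsilon$ in $\kappa(\bA)^2 \log(1/\varepsilon)$ steps, where $\kappa(\bA)$ is the ratio of $\norm{\bA}_F$ to the smallest non-zero singular value. The \emph{subspace constrained randomized Kaczmarz (SCRK) method} of Lok and Rebrova~\cite{LR24} first solves a block $I_0$ of $m_0$ equations and then keeps them satisfied. If $\bP$ is the orthogonal projector onto the null space of this block, the method samples the row $\ba_j$ with probability proportional to $\norm{\bP \ba_j}^2$ and sets
\begin{equation} \label{eq:scrk}
    \bx^{t} = \bx^{t-1} + \frac{b_j - \ba_j^{\T} \bx^{t-1}}{\norm{\bP \ba_j}^2} \, \bP \ba_j .
\end{equation}
By~\cite[Theorem~1.1]{LR24}, the iterates approach the solution $\bx^*$ at the rate
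\begin{equation} \label{eq:scrk_rate}
    \E \norm{\bx^t - \bx^*}^2 \leq \big( 1 - \kappa(\bA \bP)^{-2} \big)^t \, \norm{\bx^0 - \bx^*}^2 .
\end{equation}
With constant probability, a suitably sampled block of $O(r \log r)$ rows has $\kappa(\bA\bP)^2 = O(\sum_{i > r} \sigma_i(\bA)^2 / \sigma_n(\bA)^2)$, so the top $r$ singular values disappear from the rate~\cite[Corollary~3.16]{LR24}.

This guarantee leaves much freedom unused. The rows could be selected greedily, the block could depend on the residual, and it could be replaced as the iteration proceeds. In this paper, we show (a) \emph{that in the worst case over matrices with given spectral bounds, all of this freedom is worth at most a constant factor together with a doubling of the block size}; and (b) \emph{that the quantity which limits such methods is a fractional relaxation of the low-rank approximation error}. The precise ranges of the parameters are given in Section~\ref{subsec:results}.

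\subsection{Setup and notation} \label{subsec:setup}

Throughout, $\bA \in \R^{m \times n}$ has rank $n$, rows $\ba_1, \dots, \ba_m$, and singular values $\sigma_1(\bA) \geq \dots \geq \sigma_n(\bA)$, and $\bb = \bA \bx^*$. For $I \subseteq [m] = \{1, \dots, m\}$, the corresponding row submatrix and subvector are $\bA_I$ and $\bb_I$. We write $\bP_I = \bI - \bA_I^{\dagger} \bA_I$, with $\bP_{\emptyset} = \bI$. If $\bP_I \ba_j \neq \bzero$, we put $\bu_{I,j} = \bP_I \ba_j / \norm{\bP_I \ba_j}$, so that
\begin{equation} \label{eq:rank_one}
    \bu_{I,j} \bu_{I,j}^{\T} = \bP_I - \bP_{I \cup \{j\}} .
\end{equation}

A \emph{profile} is a vector $\blam$ with $\lambda_1 \geq \dots \geq \lambda_n > 0$. The class $\cA(\blam)$ consists of all matrices with $n$ columns and any number $m \geq n$ of rows such that $\lambda_n \leq \sigma_i(\bA)^2 \leq \lambda_i$ for all $i$. For an integer $k \geq 0$, the \emph{tail} of the profile is $T_k = \sum_{i > k} \lambda_i$. We define the \emph{fractional tail} and its normalized version by
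\begin{equation} \label{eq:phi}
    \Phi_k(\blam) = \min \Big\{ \sum_{i=1}^n \lambda_i w_i^2 : \bw \in [0,1]^n, \ \sum_{i=1}^n (1 - w_i) \leq k \Big\} ,
    \qquad K_k = \frac{\Phi_k(\blam)}{\lambda_n} .
\end{equation}
Restricting to $\bw \in \{0,1\}^n$ would give $T_k$. In general $T_{2k} \leq \Phi_k \leq T_k$ (Lemma~\ref{lem:water}). The second inequality can be far from tight: if $k + 1$ entries of $\blam$ equal one and the rest tend to zero, then $T_k \to 1$ while $\Phi_k \to 1/(k+1)$.

\subsection{Methods and main results} \label{subsec:results}

The equations indexed by $I \cup \{j\}$ imply the equation $\ba_j^{\T} \bP_I \bx = b_j - \ba_j^{\T} \bA_I^{\dagger} \bb_I$. A \emph{projected step of order $k$} chooses a pair $(I, j)$ with $|I| \leq k$ and $\bP_I \ba_j \neq \bzero$, and projects onto this equation:
\begin{equation} \label{eq:step}
    \bx^{t} = \bx^{t-1} + \frac{b_j - \ba_j^{\T} \bA_I^{\dagger} \bb_I - \ba_j^{\T} \bP_I \bx^{t-1}}{\norm{\bP_I \ba_j}^2} \, \bP_I \ba_j .
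\end{equation}
This is the single-row case of the second stage in~\cite[Remark~3.9]{LR24}. It multiplies the error by $\bI - \bu_{I,j} \bu_{I,j}^{\T}$. We call the step \emph{constrained} if $\bA_I \bx^{t-1} = \bb_I$. A constrained step is exactly the SCRK update~\eqref{eq:scrk} with block $I$, and it projects onto the solution space of the equations in $I \cup \{j\}$.

The projection onto a block of at most $k + 1$ equations is a composition of at most $k + 1$ constrained steps of order $k$, obtained by adding the equations one at a time. Sequences of constrained steps therefore include block Kaczmarz methods, sliding window methods, and SCRK together with its initialization $\bA_{I_0}^{\dagger} \bb_{I_0}$, under any rule for selecting rows.

\subsubsection{A lower bound for adaptive constraints}

Our main result, proved in Section~\ref{sec:lower}, gives a single system that is hard for all of these methods. It holds for every sequence of steps, including sequences chosen with knowledge of $\bx^*$.

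\begin{theorem} \label{thm:lower}
Let $\blam$ be a profile and $0 \leq k \leq n - 2$, and assume that $K_k \geq 8n$. There exist $\bx^* \neq \bzero$ and an $n \times n$ matrix $\bA \in \cA(\blam)$, with $\lambda_{i+1} \leq \sigma_i(\bA)^2 \leq \lambda_i$ for all $i < n$, such that the following hold for $\bx^0 = \bzero$ and all $t \geq 0$.
\begin{enumerate}
    \item Every sequence of projected steps of order $k$ satisfies
    \[
        \norm{\bx^t - \bx^*} \geq \Big( 1 - \frac{64\, t}{K_k} \Big) \norm{\bx^*} .
    \]
    \item Every sequence of constrained steps of order $k$ satisfies
    \[
        \norm{\bx^t - \bx^*}^2 \geq \frac{1}{2} \exp \Big( - \frac{64 (t + n)}{K_k} \Big) \norm{\bx^*}^2 .
    \]
\end{enumerate}
\end{theorem}

Some assumption on $K_k$ is needed in (ii), since a square matrix with equal singular values has orthogonal rows and is solved exactly in $n$ steps.

\subsubsection{Matching upper bounds}

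The quantity $K_k$ is attained on every matrix by redrawing the block at each step. \emph{Volume sampling of size $\ell$} selects $S \subseteq [m]$ with $|S| = \ell$ with probability proportional to $\det(\bA_S \bA_S^{\T})$. Volume samples of consecutive sizes can be coupled so that one contains the other (Lemma~\ref{lem:volume}). Algorithm~\ref{alg:redrawn} uses the smaller sample as the block and the extra element as the row.

\begin{algorithm}[!htb]
\caption{Kaczmarz method with redrawn blocks} \label{alg:redrawn}
\begin{algorithmic}[1]
    \Procedure{Redrawn}{$\bA, \bb, \bx^0, k, t_{\max}$}
        \For{$t = 1, \dots, t_{\max}$}
            \State with prob.\ $1/2$ set $\ell = k$; otherwise sample $\ell$ uniformly from $\{0, \dots, k\}$
            \State sample nested volume samples $I \subset I \cup \{j\}$ of sizes $\ell$ and $\ell + 1$
            \State compute $\bx^t$ by~\eqref{eq:step} \Comment{Step along $\bP_I \ba_j$}
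        \EndFor
        \State \textbf{return} $\bx^{t_{\max}}$
    \EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:upper}
Let $\bA \in \cA(\blam)$ and $0 \leq k \leq n - 2$. The iterates of Algorithm~\ref{alg:redrawn} satisfy
\[
    \E \norm{\bx^t - \bx^*}^2 \leq \Big( 1 - \frac{1}{\max\{48 K_k, \, 4n\}} \Big)^t \norm{\bx^0 - \bx^*}^2 .
\]
\end{theorem}

Note that $K_k \leq T_k / \lambda_n$. The right-hand side is the value of $\kappa(\bA\bP)^2$ for a matrix with squared singular values $\blam$ and a hypothetical block spanning its top $k$ right singular vectors~\cite[Example~3.14]{LR24}. Up to constants and the term $n$, Theorem~\ref{thm:upper} reaches this value with no oversampling, and for some profiles it improves on it by a factor of order $k + 1$. The next result determines how much is lost when the block is fixed.

\begin{theorem} \label{thm:fixed}
Let $0 \leq k \leq m_0$ and $\rho = (m_0 + 1)/(m_0 + 1 - k)$.
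\begin{enumerate}
    \item If $\bA \in \cA(\blam)$, $m_0 < n$, and $I_0$ is a volume sample of size $m_0$, then
    \[
        \E \, \kappa(\bA \bP_{I_0})^2 \leq \sqrt{6} \, \rho K_k .
    \]
    In particular, if $2k < n$, then some block of $2k$ rows has $\kappa(\bA \bP_{I_0})^2 \leq 5 K_k$.
    \item There exist $n > m_0 + 1$, a profile with $K_k \geq 8n$, a matrix $\bA \in \cA(\blam)$, and $\bx^* \neq \bzero$ with the following property. For every fixed block $I_0$ of at most $m_0$ rows and every order of the rows, the iterates~\eqref{eq:scrk} started at $\bA_{I_0}^{\dagger} \bb_{I_0}$ satisfy
    \[
        \norm{\bx^t - \bx^*}^2 \geq \frac{1}{2\rho} \exp \Big( - \frac{20\, t}{\rho K_k} \Big) \norm{\bx^*}^2 .
    \]
\end{enumerate}
\end{theorem}

\textbf{Worst-case complexity.}
Let $N_k(\varepsilon)$ be the least $t$ such that, for every $\bA \in \cA(\blam)$ and every $\bx^*$, some sequence of at most $t$ projected steps of order $k$ leads from $\bzero$ to a point with squared error at most $\varepsilon \norm{\bx^*}^2$. Define $N_k^{\mathrm{con}}(\varepsilon)$ in the same way using constrained steps.

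\begin{corollary} \label{cor:complexity}
There are absolute constants $c, C > 0$ such that for every profile and every $0 \leq k \leq n - 2$,
\[
    c \, (n + K_k) \leq N_k(1/4) \leq C \, (n + K_k) .
\]
If moreover $K_k \geq 8n$ and $0 < \varepsilon \leq 1/4$, then
\[
    c \, K_k \log(1/\varepsilon) \leq N_k^{\mathrm{con}}(\varepsilon) \leq C \, K_{\lfloor k/2 \rfloor} \log(1/\varepsilon) ,
\]
and the last bound is achieved in mean square by SCRK with a fixed block of $k$ rows.
\end{corollary}

\begin{example}[Polynomial decay]
Let $\lambda_i = i^{-a}$ with $a > 1$, and let $1 \leq k \leq c_a n$ for a small constant $c_a > 0$. Both $T_{2k}$ and $T_{\lfloor k/2 \rfloor}$ have order $k^{1-a}$. Hence $N_k^{\mathrm{con}}(\varepsilon)$ has order $n^a k^{1-a} \log(1/\varepsilon)$ for $\varepsilon \leq 1/4$, with constants depending only on $a$. On this class, no adaptive choice of blocks and rows improves on SCRK with a good fixed block of the same size by more than a constant factor.
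\end{example}

\begin{example}[One small singular value] \label{ex:outlier}
A constraint can sometimes remove a small singular value~\cite[Example~3.10]{LR24}, but this cannot be guaranteed. Let $n \geq 3$, $\blam = (1, \dots, 1, \lambda_n)$ with $\lambda_n \leq 1/64$, and $k \leq (n-1)/2$. By Cauchy--Schwarz, $\Phi_k \geq (n-1-k)^2/(n-1) \geq (n-1)/4$. On the system of Theorem~\ref{thm:lower}, constrained steps with blocks of almost half of the rows thus need $\Omega((n/\lambda_n) \log(1/\varepsilon))$ steps, which plain RK already achieves. That system has at most three distinct singular values, so the conjugate gradient method on the normal equations solves it in three iterations.
\end{example}

\begin{remark}[Scope] \label{rmk:scope}
All of our results count steps, and we make no claim that Algorithm~\ref{alg:redrawn} is cheap to run. Its role is to show that Theorem~\ref{thm:lower}(i) is sharp. The lower bound does not cover momentum, over-relaxation, or constraints formed by mixing more than $k$ rows. The hard matrix depends on $k$, and its squared singular values interlace the profile but need not equal it.
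\end{remark}

\begin{remark}[Coordinate descent]
Under the substitution $\bx = \bA^{\T} \by$, block coordinate descent for $\bA \bA^{\T} \by = \bb$ becomes block Kaczmarz, and the energy norm becomes the Euclidean norm. Theorem~\ref{thm:lower} therefore applies to the subspace-constrained coordinate descent method of~\cite{LR25}. One iteration with $d$ pivots and $\ell$ sampled coordinates consists of at most $\ell$ constrained steps of order $d + \ell - 1$.
\end{remark}

\subsection{Organization}

After reviewing the literature in Section~\ref{sec:related}, we construct the hard system and prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:upper} establishes a quantitative Newton inequality and then proves Theorems~\ref{thm:upper} and~\ref{thm:fixed} and Corollary~\ref{cor:complexity}. Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Related works} \label{sec:related}

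\paragraph{Subspace constraints}
Lok and Rebrova~\cite{LR25} extended SCRK to the sketch-and-project framework of~\cite{GR15} and to coordinate descent. Their rates depend on a tail $T_r$, and they note that determinantal sampling allows a block of size $O(r)$~\cite[Remark~1.5]{LR25}. Sun, Qi, Han, and Xie~\cite{SQHX26} removed rank assumptions, compared strategies for selecting the block, and added Krylov-type acceleration. These works prove convergence guarantees for a fixed block. Changing constraints appear in the block Kaczmarz method~\cite{NT14}, the two-subspace method~\cite{NW13}, and inertial methods that retain the previous equation~\cite{HWD23, SHZX23}. The accelerated methods of~\cite{DNRY25, SQHX26} lie outside our model.

\paragraph{Lower bounds}
The closest antecedent of Theorem~\ref{thm:lower} is the lower estimate of Strohmer and Vershynin~\cite{SV09}, which shows that RK with its usual sampling distribution needs $\Omega(\kappa(\bA)^2)$ steps from a suitable starting point. A bound depending only on dimensions holds for independent sketches~\cite{GR15}, and a spectral lower bound for the different model of matrix--vector products is proved in~\cite{DLNR24}. We are not aware of an earlier lower bound for general spectra that allows adaptively chosen blocks and rows.

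Three ingredients of our proof have precedents. Diagonal plus rank-one matrices are standard test cases for coordinate descent~\cite{SY21, WL20}. The passage from small correlations to slow progress in Section~\ref{subsec:projected} is in the spirit of~\cite{SV09}, and is a form of the union bound for successive projections~\cite{Gao15, OV22}. The count of waiting times in Section~\ref{subsec:constrained} is the argument behind the square-root rule in broadcast scheduling~\cite{AW85}.

\paragraph{Volume sampling}
The expected approximation error of volume sampling was computed in~\cite{DRVW06}. Guruswami and Sinop~\cite{GS12} bounded it by $\rho T_k$, with $\rho$ as in Theorem~\ref{thm:fixed}. Our proof of part (i) of that theorem replaces $T_k$ by $\sqrt{6}\,\Phi_k$. Expected projections under determinantal sampling were used to analyze block coordinate descent in~\cite{RK20, MDK20}. Algorithm~\ref{alg:redrawn} uses the difference of two such projections, which is realized by a single step thanks to a theorem of Borcea, Br\"and\'en, and Liggett~\cite{BBL09}.

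\section{Analysis of adaptive constraints} \label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. The hard system is built from the minimizer in~\eqref{eq:phi}, which we describe first.

\subsection{The fractional tail}

For $\theta > 0$, let $\varphi(\theta) = \sum_{i=1}^n \min\{\lambda_i, \theta^2/\lambda_i\}$. Note that $\varphi(\theta) \leq n \theta$. We write $x_+ = \max\{x, 0\}$.

\begin{lemma} \label{lem:water}
Let $0 \leq k < n$. There is $\theta_0 \in (0, \lambda_{k+1}]$ with $\sum_i (1 - \theta_0/\lambda_i)_+ = k$, and $\Phi_k = \varphi(\theta_0)$. Moreover, $T_{2k} \leq \Phi_k \leq T_k$.
\end{lemma}

\begin{proof}
The sum $\sum_i (1 - \theta/\lambda_i)_+$ is continuous in $\theta$, tends to $n$ as $\theta \to 0$, and is at most $k$ at $\theta = \lambda_{k+1}$. Hence $\theta_0$ exists. The number $w_i = \min\{1, \theta_0/\lambda_i\}$ minimizes $\lambda_i w^2 - 2\theta_0 w$ over $w \in [0,1]$, and $\sum_i w_i = n - k$. Every feasible $\bw'$ therefore satisfies
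\[
    \sum_i \lambda_i (w_i')^2 \geq \sum_i \lambda_i w_i^2 + 2 \theta_0 \sum_i (w_i' - w_i) \geq \sum_i \lambda_i w_i^2 = \varphi(\theta_0) .
\]
The numbers $1 - w_i^2$ lie in $[0,1]$ and sum to at most $2k$. Thus $\sum_i \lambda_i (1 - w_i^2)$ is at most the sum of the $\lambda_i$ with $i \leq 2k$, which gives $\Phi_k \geq T_{2k}$. The indicator vector of $\{k+1, \dots, n\}$ is feasible, which gives $\Phi_k \leq T_k$.
\end{proof}

\subsection{Construction of the hard system}

For the rest of this section we assume the hypotheses of Theorem~\ref{thm:lower}, and write $\Phi = \Phi_k$ and $K = K_k$. A step involves up to $k + 1$ rows, so we will need $k + 2$ entries at or above the threshold. The following lemma arranges this while keeping half of $\Phi$.

\begin{lemma} \label{lem:parameters}
There exist an integer $p$ with $k + 2 \leq p \leq n$, numbers $\delta_1 \geq \dots \geq \delta_p \geq 2\lambda_n$, and $\theta \in (0, \delta_{k+2}]$ such that $\delta_i = \lambda_i$ for $i < p$, $\delta_p \geq \lambda_p$, and the weights $w_i = \min\{1, \theta/\delta_i\}$ satisfy
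\begin{equation} \label{eq:parameters}
    \sum_{i=1}^p (1 - w_i) \geq k
    \qquad \text{and} \qquad
    \Psi \coloneqq \sum_{i=1}^p \delta_i w_i^2 \geq \frac{\Phi}{2} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_1 = \min\{\theta_0, \lambda_{k+2}\}$, and recall that $\Phi \geq 8 n \lambda_n$.

Suppose first that $\varphi(\theta_1) \geq 3\Phi/4$. Then $\lambda_{k+2} \geq \theta_1 \geq \varphi(\theta_1)/n \geq 6 \lambda_n$. Take $\theta = \theta_1$, let $p \geq k + 2$ be the number of indices with $\lambda_i \geq 2\lambda_n$, and put $\delta_i = \lambda_i$ for $i \leq p$. The discarded entries are below $\theta$, and $\theta \leq \theta_0$, so the first inequality in~\eqref{eq:parameters} holds. They contribute at most $2 n \lambda_n \leq \Phi/4$ to $\varphi(\theta)$, so the second holds as well.

Suppose now that $\varphi(\theta_1) < 3\Phi/4$. Then $\theta_1 \neq \theta_0$, so $\theta_1 = \lambda_{k+2} < \theta_0 \leq \lambda_{k+1}$. The equation defining $\theta_0$ becomes $\sum_{i \leq k+1} \theta_0/\lambda_i = 1$, and hence $\Phi = \theta_0 + T_{k+1}$. Since $T_{k+1} \leq \varphi(\theta_1) < 3\Phi/4$, we have $\theta_0 > \Phi/4 \geq 2\lambda_n$. Take $p = k + 2$, $\delta_i = \lambda_i$ for $i < p$, and $\delta_p = \theta = \theta_0$. Then $\sum_i (1 - w_i) = k$ and $\Psi = 2\theta_0 \geq \Phi/2$.
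\end{proof}

Define $\bg \in \R^p$ by $g_i = \delta_i w_i = \min\{\delta_i, \theta\}$. We will use the following properties:
\begin{equation} \label{eq:g}
    \ip{\bg}{\bw} = \Psi, \qquad 0 < g_i \leq \theta, \qquad g_i = \theta \ \text{ if } i \leq k + 2 \text{ or } w_i < 1 .
\end{equation}
Let $\bD = \diag(\delta_1, \dots, \delta_p)$. For a parameter $\eta > 0$, set
\[
    \bH = \bI - \frac{\bg \bg^{\T}}{\eta + \norm{\bg}^2}, \qquad
    \bB = \bD^{1/2} \bH^{1/2}, \qquad
    \bv = \bH^{-1/2} \bw .
\]
The matrix $\bH$ is positive definite, with $\bH^{-1} = \bI + \bg \bg^{\T}/\eta$. The hard system is
\begin{equation} \label{eq:hard}
    \bA = \bB \oplus \diag\big( \sqrt{\lambda_p}, \dots, \sqrt{\lambda_{n-1}} \big), \qquad \bx^* = \bv \oplus \bzero ,
\end{equation}
where the second summands are absent if $p = n$.

\begin{lemma} \label{lem:spectrum}
There is $\eta > 0$ such that $\sigma_n(\bA)^2 = \lambda_n$, $\lambda_{i+1} \leq \sigma_i(\bA)^2 \leq \lambda_i$ for all $i < n$, and
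\begin{equation} \label{eq:norm_v}
    \frac{K}{4} \leq \frac{\Psi^2}{\eta} \leq \norm{\bv}^2 \leq \frac{2\Psi^2}{\eta} .
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
    (\bB \bB^{\T})^{-1} = \bD^{-1} + \eta^{-1} (\bD^{-1/2} \bg)(\bD^{-1/2} \bg)^{\T}, \qquad \norm{\bD^{-1/2} \bg}^2 = \Psi .
\]
The spectral norm of this matrix is continuous in $\eta$. It tends to infinity as $\eta \to 0$, and to $1/\delta_p \leq 1/(2\lambda_n)$ as $\eta \to \infty$. Choose $\eta$ so that it equals $1/\lambda_n$. Then $\sigma_p(\bB)^2 = \lambda_n$, and the triangle inequality gives $\Psi/\eta \geq 1/(2\lambda_n)$.

Since $\bD - \bB \bB^{\T}$ is positive semidefinite of rank one, $\delta_{i+1} \leq \sigma_i(\bB)^2 \leq \delta_i$ for $i < p$. In decreasing order, the squared singular values of $\bA$ are therefore
\[
    \sigma_1(\bB)^2, \dots, \sigma_{p-1}(\bB)^2, \ \lambda_p, \dots, \lambda_n ,
\]
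and they interlace $\blam$ as claimed. Finally, $\norm{\bv}^2 = \norm{\bw}^2 + \Psi^2/\eta$. Since $\delta_i \geq 2\lambda_n$, we have $\norm{\bw}^2 \leq \Psi/(2\lambda_n) \leq \Psi^2/\eta$. Together with $\Psi/(2\lambda_n) \geq K/4$, this gives~\eqref{eq:norm_v}.
\end{proof}

Two reductions simplify the analysis of~\eqref{eq:hard}. First, rows from different summands are orthogonal. A step with $j \leq p$ thus depends only on $I \cap [p]$ and keeps the error in the first summand, and a step with $j > p$ does nothing. Deleting the latter steps only decreases $t$, so it suffices to prove the bounds for $\bB$. Second, rescaling a row does not change any step. We may therefore work with the matrix $\bH^{1/2}$ and the solution $\bv$. The residual $\bz^t = \bH^{1/2} (\bv - \bx^t)$ then satisfies
\begin{equation} \label{eq:residual}
    \bz^0 = \bw, \qquad \norm{\bv - \bx^t}^2 = \norm{\bz^t}^2 + \frac{\ip{\bg}{\bz^t}^2}{\eta} .
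\end{equation}

\subsection{Projected steps and proof of Theorem~\ref{thm:lower}(i)} \label{subsec:projected}

The solution is almost orthogonal to every direction in which a step can move.

\begin{lemma} \label{lem:correlation}
For all $I \subseteq [p]$ with $|I| \leq k$ and all $j \in [p] \setminus I$, we have $\ip{\bu_{I,j}}{\bv}^2 \leq 8 \leq 32 \norm{\bv}^2 / K$.
\end{lemma}

\begin{proof}
The Gram matrix of the rows indexed by $S$ is the principal submatrix $\bH_{SS}$, and their inner products with $\bv$ form the vector $\bw_S$. By the Sherman--Morrison formula,
\[
    \norm{(\bI - \bP_S) \bv}^2 = \bw_S^{\T} (\bH_{SS})^{-1} \bw_S = \norm{\bw_S}^2 + \frac{\ip{\bg_S}{\bw_S}^2}{\eta + \sum_{i \notin S} g_i^2} .
\]
Put $X = \sum_{i \in I} g_i w_i$ and $Y = \eta + \sum_{i \notin I} g_i^2$. Subtracting the cases $S = I \cup \{j\}$ and $S = I$, and using~\eqref{eq:rank_one}, we obtain
\begin{equation} \label{eq:increment}
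    \ip{\bu_{I,j}}{\bv}^2 = w_j^2 + \frac{(X + g_j w_j)^2}{Y - g_j^2} - \frac{X^2}{Y}
    = \frac{Y}{Y - g_j^2} \Big( w_j + \frac{g_j X}{Y} \Big)^2 .
\end{equation}
At least one of the first $k + 2$ indices lies outside $I \cup \{j\}$. By~\eqref{eq:g}, this implies $Y - g_j^2 \geq \theta^2 \geq g_j^2$, so $Y/(Y - g_j^2) \leq 2$. Next, \eqref{eq:parameters} and~\eqref{eq:g} give
\[
    Y \geq \theta^2 \sum_{i \notin I} (1 - w_i)
    \geq \theta^2 \Big( k - |I| + \sum_{i \in I} w_i \Big)
    \geq \theta^2 \sum_{i \in I} w_i \geq g_j X .
\]
Hence~\eqref{eq:increment} is at most $2 (1 + 1)^2 = 8$. The last inequality of the lemma follows from~\eqref{eq:norm_v}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Write step $s$ as $\bx^s = \bx^{s-1} + c_s \bu_s$, where $\bu_s$ is its unit direction, and let $r = \norm{\bv - \bx^t}/\norm{\bv} \leq 1$. By Pythagoras' theorem,
\[
    \sum_{s \leq t} c_s^2 = (1 - r^2) \norm{\bv}^2 \leq 2 (1 - r) \norm{\bv}^2 .
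\]
Cauchy--Schwarz and Lemma~\ref{lem:correlation} now give
\[
    (1 - r) \norm{\bv}^2 \leq \ip{\bv}{\bx^t} = \sum_{s \leq t} c_s \ip{\bv}{\bu_s} \leq \sqrt{2 (1 - r)} \, \sqrt{32\, t / K} \; \norm{\bv}^2 .
\]
Therefore $1 - r \leq 64\, t/K$.
\end{proof}

\subsection{Constrained steps and proof of Theorem~\ref{thm:lower}(ii)} \label{subsec:constrained}

The preceding argument says nothing after $K/64$ steps, by which time the error may have turned away from $\bv$. To control all times, we use the signs of the residual. We will see that a constrained step clears at most one non-zero residual, while the residuals of all rows outside the step grow in proportion to the progress made. Steady progress thus forces frequent returns to every row.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let step $s$ use the pair $(I_s, j_s)$, and write $S_s = I_s \cup \{j_s\}$. Since the step is constrained, $\bz^{s-1}$ vanishes on $I_s$ and $\bz^s$ vanishes on $S_s$. Put $M_s = \ip{\bg}{\bz^s}$, so that $M_0 = \Psi$.

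\textbf{Step 1: The residual stays non-negative.}
We have $\bx^s - \bx^{s-1} = \bH^{1/2} \boldsymbol{\alpha}$ for a vector $\boldsymbol{\alpha}$ supported on $S_s$. Hence
\[
    \bz^s = \bz^{s-1} - \boldsymbol{\alpha} + c \, \bg, \qquad \text{where } c = \frac{\ip{\bg}{\boldsymbol{\alpha}}}{\eta + \norm{\bg}^2} .
\]
Taking the inner product with $\bg$ gives $M_s = M_{s-1} - \eta c$. On the other hand, $M_s = \sum_{i \notin S_s} g_i (z_i^{s-1} + c g_i)$. Comparing the two expressions,
\[
    c = \frac{\sum_{i \in S_s} g_i z_i^{s-1}}{\eta + \sum_{i \notin S_s} g_i^2} .
\]
If $\bz^{s-1} \geq \bzero$ entrywise and $M_{s-1} > 0$, then $0 \leq \eta c < M_{s-1}$, because $S_s \neq [p]$. By induction, $\bz^s \geq \bzero$ and $0 < M_s \leq M_{s-1}$ for all $s$. We have also shown that
\begin{equation} \label{eq:growth}
    z_i^s - z_i^{s-1} = g_i \, \frac{M_{s-1} - M_s}{\eta} \qquad \text{for all } i \notin S_s .
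\end{equation}

\textbf{Step 2: Bounding the waiting times.}
We measure progress by the non-decreasing sequence $y_s = \log(M_0/M_s)$. Let $\ell_i(s)$ be the last step $s' \leq s$ with $i \in S_{s'}$, or zero if there is none. Summing~\eqref{eq:growth} and using non-negativity gives $z_i^s \geq g_i (M_{\ell_i(s)} - M_s)/\eta$. Multiply by $\eta g_i/M_s$, sum over $i$, and use $e^x - 1 \geq x$ to obtain
\begin{equation} \label{eq:age}
    \eta \geq \sum_{i=1}^p g_i^2 \Big( \frac{M_{\ell_i(s)}}{M_s} - 1 \Big) \geq \sum_{i=1}^p g_i^2 \, (y_s - y_{\ell_i(s)}) .
\end{equation}

\textbf{Step 3: Counting the gaps.}
A \emph{gap} $G$ consists of an index $i = i(G)$ and a maximal interval $\{a+1, \dots, b\} \subseteq \{1, \dots, t\}$ of steps with $i \notin S_s$. Its \emph{length} is $L_G = y_b - y_a$. Within the gap $\ell_i(s) = a$, and
\[
    \sum_{s=a+1}^b (y_s - y_{s-1})(y_s - y_a) \geq \int_{y_a}^{y_b} (y - y_a) \, dy = \frac{L_G^2}{2} .
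\]
Suppose that $L_G > 0$ and $b < t$. Then $z_i^b > 0$ by~\eqref{eq:growth}, so $i \notin I_{b+1}$. By maximality $i \in S_{b+1}$, and thus $i = j_{b+1}$. Each step therefore ends at most one gap of positive length. At most $p$ gaps have $b = t$, so at most $t + p$ gaps have positive length. Multiplying~\eqref{eq:age} by $y_s - y_{s-1}$, summing over $s \leq t$, and applying Cauchy--Schwarz yields
\begin{equation} \label{eq:gaps}
    \eta \, y_t \geq \frac{1}{2} \sum_G g_{i(G)}^2 L_G^2 \geq \frac{1}{2(t + p)} \Big( \sum_G g_{i(G)} L_G \Big)^2 .
\end{equation}

\textbf{Step 4: The rate.}
By~\eqref{eq:parameters} and~\eqref{eq:g}, $\sum_i g_i = \Psi + \theta \sum_i (1 - w_i) \geq \Psi + k\theta$. Since $|S_s| \leq k + 1$, the sum $\sum_{i \notin S_s} g_i$ is at least $\Psi - \theta$. It is also at least $\theta$, because $S_s$ misses one of the first $k + 2$ indices. Hence it is at least $\Psi/2$, and
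\[
    \sum_G g_{i(G)} L_G = \sum_{s \leq t} (y_s - y_{s-1}) \sum_{i \notin S_s} g_i \geq \frac{\Psi y_t}{2} .
\]
Substituting into~\eqref{eq:gaps} and using~\eqref{eq:norm_v} gives $y_t \leq 8 \eta (t + p)/\Psi^2 \leq 32 (t + n)/K$. Finally, by~\eqref{eq:residual} and~\eqref{eq:norm_v},
\[
    \norm{\bv - \bx^t}^2 \geq \frac{M_t^2}{\eta} = e^{-2 y_t} \frac{\Psi^2}{\eta} \geq \frac{1}{2} e^{-64 (t + n)/K} \norm{\bv}^2 . \qedhere
\]
\end{proof}

\section{Analysis of volume sampled constraints} \label{sec:upper}

For $\bnu \in (0, \infty)^N$, let $e_\ell(\bnu) = \sum_{|J| = \ell} \nu^J$, where $\nu^J = \prod_{i \in J} \nu_i$, with $e_0 = 1$ and $e_{-1} = 0$. Let $\bnu_{-i}$ be $\bnu$ with its $i$th entry deleted. If a set $J$ of size $\ell$ is drawn with probability proportional to $\nu^J$, then it contains $i$ with probability
\[
    \pi_i^{(\ell)} = \frac{\nu_i \, e_{\ell-1}(\bnu_{-i})}{e_\ell(\bnu)} .
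\]
For $\ell < N$, put $\tau_\ell = e_{\ell+1}(\bnu)/e_\ell(\bnu)$. The identity $e_\ell(\bnu) = e_\ell(\bnu_{-i}) + \nu_i e_{\ell-1}(\bnu_{-i})$ shows that $\pi_i^{(\ell)} < 1$ and
\begin{equation} \label{eq:shift}
    \nu_i \big( 1 - \pi_i^{(\ell)} \big) = \tau_\ell \, \pi_i^{(\ell+1)} .
\end{equation}
We define $\Phi_k(\bnu)$ as in~\eqref{eq:phi}. It does not increase when $k$ increases, or when an entry of $\bnu$ is decreased or deleted. In proving the upper bounds, we may therefore assume that $\lambda_i = \sigma_i(\bA)^2$ for all $i$.

\subsection{Nested volume samples}

Both parts of the next lemma are known; see~\cite{RK20, MDK20} for formulas of the first kind. We include a derivation that covers matrices with linearly dependent rows.

\begin{lemma} \label{lem:volume}
Let $\bA^{\T} \bA = \bV \diag(\blam) \bV^{\T}$ with $\bV$ orthogonal, and let $S_\ell$ be a volume sample of size $\ell \leq n$.
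\begin{enumerate}[label=\textnormal{(\alph*)}]
    \item $\E [\bI - \bP_{S_\ell}] = \bV \diag(\pi_1^{(\ell)}, \dots, \pi_n^{(\ell)}) \bV^{\T}$, where the $\pi_i^{(\ell)}$ are computed from $\bnu = \blam$.
    \item For $\ell < n$, there is a coupling with $S_\ell \subset S_{\ell+1}$. In particular, $\pi_i^{(\ell)} \leq \pi_i^{(\ell+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): For a symmetric $\bX \in \R^{n \times n}$, the matrices $\bA \bX \bA^{\T}$ and $\diag(\blam) \bV^{\T} \bX \bV$ have the same non-zero eigenvalues. Their principal minors of size $\ell$ therefore have the same sum:
\[
    \sum_{|S| = \ell} \det(\bA_S \bX \bA_S^{\T}) = \sum_{|J| = \ell} \lambda^J \det\big( (\bV^{\T} \bX \bV)_{JJ} \big) .
\]
At $\bX = \bI$ both sides equal $e_\ell(\blam)$. Now take gradients at $\bX = \bI$. A term on the left vanishes identically if $\bA_S$ has dependent rows, and otherwise has gradient $\det(\bA_S \bA_S^{\T}) (\bI - \bP_{S})$. A term on the right has gradient $\lambda^J \bV \diag(\mathbf{1}_J) \bV^{\T}$. Dividing by $e_\ell(\blam)$ gives (a).

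(b): The probability measure on all subsets of $[m]$ that is proportional to $\det(\bA_S \bA_S^{\T})$ is determinantal, and its kernel $\bA \bA^{\T} (\bI + \bA \bA^{\T})^{-1}$ is a positive semidefinite contraction. Every such measure is strongly Rayleigh~\cite[Proposition~3.5]{BBL09}. If a strongly Rayleigh measure gives positive mass to the sizes $\ell$ and $\ell + 1$, then its conditional law on size $\ell + 1$ stochastically dominates its conditional law on size $\ell$~\cite[Theorem~4.19]{BBL09}. By Strassen's theorem~\cite{Str65}, this is equivalent to the existence of a nested coupling. The last claim follows from (a), since $\bP_{S_\ell} \succeq \bP_{S_{\ell+1}}$ under the coupling.
\end{proof}

\subsection{A quantitative Newton inequality}

Newton's inequalities imply that the ratios $e_{\ell-1}/e_\ell$ increase with $\ell$. The following lemma bounds their increments from below in terms of the fractional tail. This is how $\Phi_k$ enters the upper bounds.

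\begin{lemma} \label{lem:newton}
Let $\bnu \in (0, \infty)^N$ and $0 \leq k \leq \ell < N$. Then
\begin{equation} \label{eq:newton}
    \frac{e_\ell(\bnu)}{e_{\ell+1}(\bnu)} - \frac{e_{\ell-1}(\bnu)}{e_\ell(\bnu)} \geq \frac{1}{6 \, \Phi_\ell(\bnu)}
    \qquad \text{and} \qquad
    \tau_\ell \leq \frac{\sqrt{6} \, \Phi_k(\bnu)}{\ell + 1 - k} .
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau = \tau_\ell$, $\pi_i = \pi_i^{(\ell)}$, $\pi_i' = \pi_i^{(\ell+1)}$, and $W = \sum_i \pi_i (1 - \pi_i)$. The $\pi_i$ sum to $\ell$ and the $\pi_i'$ sum to $\ell + 1$. Lemma~\ref{lem:volume}(b), applied to a diagonal matrix, gives $\pi_i \leq \pi_i'$.

\textbf{Step 1: The increment is at least $1/(\tau(1 + W))$.}
We use the classical comparison of coefficients. Every monomial of $e_\ell^2$ or $e_{\ell-1} e_{\ell+1}$ has $2a$ variables of degree one and $\ell - a$ variables of degree two, for some $a \geq 0$. Its coefficient is $\binom{2a}{a}$ in $e_\ell^2$ and $\binom{2a}{a+1} = \frac{a}{a+1} \binom{2a}{a}$ in $e_{\ell-1} e_{\ell+1}$. Let $J, J'$ be independent sets of size $\ell$, each drawn with probability proportional to $\nu^J$. Since $\E |J \setminus J'| = W$, Jensen's inequality gives
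\begin{equation} \label{eq:jensen}
    \frac{e_\ell}{e_{\ell+1}} - \frac{e_{\ell-1}}{e_\ell}
    = \frac{1}{\tau} \cdot \frac{e_\ell^2 - e_{\ell-1} e_{\ell+1}}{e_\ell^2}
    = \frac{1}{\tau} \, \E \, \frac{1}{1 + |J \setminus J'|}
    \geq \frac{1}{\tau (1 + W)} .
\end{equation}

\textbf{Step 2: A first comparison with the fractional tail.}
Let $\bw$ be a minimizer for $\Phi_k(\bnu)$. Then $\sum_i \pi_i' w_i = \ell + 1 - \sum_i \pi_i' (1 - w_i) \geq \ell + 1 - k$. Moreover,
\[
    \sum_i \pi_i' (1 - \pi_i) = W + \sum_i (\pi_i' - \pi_i)(1 - \pi_i) \leq W + 1 .
\]
By Cauchy--Schwarz and~\eqref{eq:shift},
\begin{equation} \label{eq:first}
    (\ell + 1 - k)^2 \leq \Big( \sum_i \frac{\pi_i' w_i^2}{1 - \pi_i} \Big) \Big( \sum_i \pi_i' (1 - \pi_i) \Big) \leq \frac{\Phi_k(\bnu)}{\tau} \, (1 + W) .
\end{equation}

\textbf{Step 3: A second comparison.}
For $q \in (0, 1]$ and $w \in [0, 1]$, we claim that
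\begin{equation} \label{eq:pointwise}
    q (1 - q) \leq 3 \, \frac{1 - q}{q} \, w^2 + 2 (q - w) .
\end{equation}
This is equivalent to $3 (1 - q) w^2 - 2 q w + q^2 + q^3 \geq 0$. If $q \leq 3/4$, this quadratic in $w$ has negative discriminant $4 q^2 (3 q^2 - 2)$. If $q \geq 3/4$, it is non-increasing on $[0,1]$ and equals $(1 - q)^2 (3 + q) \geq 0$ at $w = 1$. This proves the claim.

Now let $\bw$ be a minimizer for $\Phi_\ell(\bnu)$ and put $q_i = 1 - \pi_i$, so that $\sum_i q_i = N - \ell \leq \sum_i w_i$. Summing~\eqref{eq:pointwise}, and using $\pi_i \leq \pi_i'$ and~\eqref{eq:shift}, gives
\begin{equation} \label{eq:second}
    W \leq 3 \sum_i \frac{\pi_i' w_i^2}{1 - \pi_i} = \frac{3 \, \Phi_\ell(\bnu)}{\tau} .
\end{equation}

\textbf{Step 4: Combining the bounds.}
If $W \geq 1$, then~\eqref{eq:second} gives $\tau (1 + W) \leq 6 \Phi_\ell(\bnu)$. If $W < 1$, then~\eqref{eq:first} with $k = \ell$ gives $\tau (1 + W) \leq (1 + W)^2 \Phi_\ell(\bnu) \leq 4 \Phi_\ell(\bnu)$. In both cases, \eqref{eq:jensen} implies the first inequality in~\eqref{eq:newton}. For the second, \eqref{eq:first} yields
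\[
    \tau^2 (\ell + 1 - k)^2 \leq \tau (1 + W) \, \Phi_k(\bnu) \leq 6 \, \Phi_\ell(\bnu) \Phi_k(\bnu) \leq 6 \, \Phi_k(\bnu)^2 . \qedhere
\]
\end{proof}

\subsection{Redrawn blocks and proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bu$ be the random direction of one iteration. The squared error decreases by $\ip{\bu}{\bx^{t-1} - \bx^*}^2$, and $\bu$ is independent of $\bx^{t-1}$. It therefore suffices to bound the eigenvalues of $\E [\bu \bu^{\T}]$ from below. By~\eqref{eq:rank_one} and Lemma~\ref{lem:volume}, after telescoping over $\ell \in \{0, \dots, k\}$, these eigenvalues are
\[
    \gamma_i = \frac{\pi_i^{(k+1)} - \pi_i^{(k)}}{2} + \frac{\pi_i^{(k+1)}}{2 (k + 1)}, \qquad i = 1, \dots, n .
\]
Both terms are non-negative. If $\pi_i^{(k+1)} \geq 1/2$, then $\gamma_i \geq 1/(4n)$.

Otherwise $\pi_i^{(k)} \leq \pi_i^{(k+1)} < 1/2$. For $\ell \leq k + 1 \leq n - 1$, put $r_\ell = e_{\ell-1}(\blam_{-i})/e_\ell(\blam_{-i})$, so that $\pi_i^{(\ell)} = \lambda_i r_\ell/(1 + \lambda_i r_\ell)$. Lemma~\ref{lem:newton} with $\bnu = \blam_{-i}$ and $\ell = k$ gives
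\[
    \pi_i^{(k+1)} - \pi_i^{(k)}
    = \lambda_i (r_{k+1} - r_k) \big( 1 - \pi_i^{(k)} \big) \big( 1 - \pi_i^{(k+1)} \big)
    \geq \frac{\lambda_i}{24 \, \Phi_k(\blam_{-i})} \geq \frac{1}{24 K_k} .
\]
Hence $\gamma_i \geq 1/(48 K_k)$ in this case.
\end{proof}

\subsection{Fixed blocks and proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i): The smallest non-zero singular value of $\bA \bP_{I_0}$ is the minimum of $\norm{\bA \bz}$ over unit vectors $\bz$ in the range of $\bP_{I_0}$, so its square is at least $\lambda_n$. Lemma~\ref{lem:volume}(a) and~\eqref{eq:shift} recover the formula of~\cite{DRVW06},
\[
    \E \norm{\bA \bP_{I_0}}_F^2 = \sum_i \lambda_i \big( 1 - \pi_i^{(m_0)} \big) = (m_0 + 1) \, \tau_{m_0} .
\]
By Lemma~\ref{lem:newton}, this is at most $\sqrt{6} \, \rho \, \Phi_k$. For $m_0 = 2k$ we have $\sqrt{6} \, \rho \leq 2\sqrt{6} < 5$.

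(ii): Let $d = m_0 + 1 - k$, $h = m_0 + d$, and $n = 2h$. Then $h - k = 2d - 1$ and $\rho \leq h/d \leq 2\rho$. For a small angle $\alpha > 0$, take the direct sum of $h$ systems with two equations each:
\[
    \bA = \bigoplus_{i=1}^h \begin{pmatrix} \cos\alpha & \sin\alpha \\ -\cos\alpha & \sin\alpha \end{pmatrix},
    \qquad \bx^* = \bigoplus_{i=1}^h \begin{pmatrix} 0 \\ 1 \end{pmatrix} .
\]
Let $\blam$ list the squared singular values, which are $2\cos^2\alpha$ and $2\sin^2\alpha$, each repeated $h$ times. Since $h > k$, we have $K_k \to \infty$ as $\alpha \to 0$. Choosing $w_i = 1 - k/h$ for $i \leq h$ and $w_i = 1$ otherwise shows that $K_k \leq (2d - 1)^2 \cot^2\alpha / h + h$. For all sufficiently small $\alpha$, we therefore have
\begin{equation} \label{eq:angle}
    8n \leq K_k \leq \frac{4 d^2}{h \tan^2\alpha}
    \qquad \text{and} \qquad
    \cos^2 2\alpha \geq \exp(-5 \tan^2\alpha) .
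\end{equation}

A block of at most $m_0$ rows contains no row of at least $d$ of the pairs. Fix $d$ such pairs. On each of them the initial iterate is zero, and the update~\eqref{eq:scrk} is an ordinary Kaczmarz step. Such a step multiplies the norm of the error on its pair by $\cos\alpha$ the first time, and by $1$ or $\cos 2\alpha$ afterwards. If the $d$ pairs receive $t_1, \dots, t_d$ of the first $t$ steps, then convexity and~\eqref{eq:angle} give
\[
    \frac{\norm{\bx^t - \bx^*}^2}{\norm{\bx^*}^2}
    \geq \frac{1}{h} \sum_{i=1}^d (\cos 2\alpha)^{2 t_i}
    \geq \frac{d}{h} (\cos 2\alpha)^{2t/d}
    \geq \frac{d}{h} \exp \Big( - \frac{20 \, d \, t}{h K_k} \Big) .
\]
The claim follows from $\rho \leq h/d \leq 2\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
The upper bound on $N_k(1/4)$ follows from Theorem~\ref{thm:upper}, since some realization of the algorithm does at least as well as the mean. For the lower bound, consider $\bA = \sqrt{\lambda_n} \, \bI \in \cA(\blam)$ and $\bx^* = (1, \dots, 1)$. Each step changes at most one coordinate, so $N_k(1/4) \geq 3n/4$. This suffices if $K_k < 8n$. Otherwise, Theorem~\ref{thm:lower}(i) gives $N_k(1/4) \geq K_k/128$.

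Now assume that $K_k \geq 8n$ and $\varepsilon \leq 1/4$, and let $t = N_k^{\mathrm{con}}(\varepsilon)$. The two parts of Theorem~\ref{thm:lower} give $1 \leq 128\, t/K_k$ and $\log(1/\varepsilon) \leq 64\, t/K_k + 9$. Together they imply the lower bound. For the upper bound, Theorem~\ref{thm:fixed}(i) provides a block of $k$ rows with $\kappa(\bA \bP_{I_0})^2 \leq 5 K_{\lfloor k/2 \rfloor}$. The initialization takes $k \leq K_{\lfloor k/2 \rfloor}$ constrained steps, after which~\eqref{eq:scrk_rate} applies.
\end{proof}

\section{Conclusion and future directions} \label{sec:conclusion}

We have determined, up to absolute constants, the worst-case number of steps along projected rows that are needed to halve the error over the class $\cA(\blam)$. For $k \leq n - 2$ it is $n + \Phi_k/\lambda_n$, where $\Phi_k$ is a convex relaxation of the rank-$k$ approximation error. When $K_k \geq 8n$ and $2k < n$, the original SCRK method with a good fixed block of $2k$ rows is within a constant factor, in the worst case and at every accuracy $\varepsilon \leq 1/4$, of every method that takes constrained steps of order $k$. A substantially better spectral guarantee thus requires a different kind of step, such as those mentioned in Remark~\ref{rmk:scope}.

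Several questions remain open. For constrained steps, our bounds involve $K_k$ and $K_{\lfloor k/2 \rfloor}$, which are far apart for rapidly decaying profiles. We do not know whether constrained steps of order $k$ can always attain $O(n + K_k)$, as projected steps do. We also do not know whether the hard matrix can always be chosen with exactly the prescribed singular values, or whether one matrix can be hard for all $k$ at once.

\end{document}
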